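# Sharp thresholds for the unisolvence of weighted histopolation on simplices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which densities make weighted histopolation on a $d$-simplex, $d\ge3$, well posed. A continuous positive density on the closed simplex is called admissible if its weighted face averages determine every affine function. These are also exactly the densities that support a unisolvent enriched quadratic scheme. We obtain three sharp thresholds, valid for every $d\ge3$. All densities with $\max\Omega/\min\Omega\le K$ are admissible if and only if $K\le K_d$, where $K_d$ is the root of an explicit equation; for tetrahedra, $K_3=5$. All $m$-th powers of positive concave functions are admissible if and only if $m\le1$. All polynomials with positive Bernstein coefficients in degree $m$ are admissible if and only if $m\le3$. For the first two classes we also determine the optimal stability constant. Finally, every density that depends on a single affine function is admissible, whereas in every sufficiently large dimension some Gaussian density is not.

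## 1 Introduction

In tomography, imaging and nonconforming finite element methods, a function is described by its averages over geometric sets. Histopolation seeks a polynomial with the same averages. The basic example on a simplex is the Crouzeix–Raviart element [3], which recovers an affine function from its means over the faces. When the means are weighted by a density, the local moment matrix depends on that density and need not be invertible.

Weighted schemes on triangles are developed in [4, 13], and recent results on unisolvence and conditioning in one variable can be found in [9, 10]. Guessab and Nudo [8] construct weighted quadratic schemes on simplices of any dimension. They show that the quadratic moments can always be chosen so that unisolvence reduces to the invertibility of the affine moment matrix $A$ [8, Theorems 1 and 3]. This matrix depends on the density alone. They observe that it is always invertible on triangles, while for $d\ge3$ its stochastic structure does not exclude singularity [8, Remark 2]. They then verify invertibility for Dirichlet and affine weights [8, Section 4].

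In the earlier tetrahedral paper [7, Lemma 2], unisolvence of the face averages is stated for general face densities. It holds for the symmetric densities in the examples there, but Example 2 below shows that some hypothesis is needed.

We ask how far a density can depart from a constant or affine one before $A$ becomes singular. Geometrically, the question is when the weighted centroids of the $d+1$ faces can lie in a hyperplane. To our knowledge it has not been studied. For $d\ge3$ and densities that are continuous and positive on the closed simplex, we prove the following.

- **Sharp contrast threshold.** We determine the largest $K_d$ such that $\max\Omega/\min\Omega\le K_d$ implies invertibility. For odd $d$,
$$K_d=\frac{d!!+(d-1)!!}{d!!-(d-1)!!},$$
and in general $K_d=1+\sqrt{2\pi/d}+O(1/d)$. We also find the optimal stability constant for each contrast.

- **Sharp concavity threshold.** The matrix $A$ is invertible for every concave density. For each $m>1$, it is singular for some $m$-th power of a concave function.

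- **Sharp degree threshold.** Positive Bernstein coefficients guarantee invertibility up to degree three, and not in any higher degree.

- **Ridge and Gaussian weights.** The matrix $A$ is invertible for every density that depends on one affine function, in particular for exponential weights. In every sufficiently large dimension it is singular for some Gaussian weight. We do not decide whether this can happen on a tetrahedron.

Section 2 introduces the stability constant and the two lemmas used to estimate it. Section 3 treats densities of bounded contrast. Section 4 is devoted to concave, polynomial and ridge weights, and Section 5 to Gaussian weights.

## 2 General strategy for the affine moment matrix

Let $S_d\subset\mathbb R^d$, $d\ge3$, be a nondegenerate closed simplex. We write $v_0,\dots,v_d$ for its vertices, $\lambda_0,\dots,\lambda_d$ for its barycentric coordinates, and $F_j=\{\lambda_j=0\}$ for its faces. The space of polynomials of degree at most $k$ is $\mathbb P_k$. For $p\in\mathbb P_1$ we put $p_i=p(v_i)$. For $J\subset\{0,\dots,d\}$ we put $\lambda_J=\sum_{i\in J}\lambda_i$.

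We use the classical Dirichlet integral
$$\frac1{|F_j|}\int_{F_j}\prod_{i\ne j}\lambda_i^{\beta_i}=\frac{(d-1)!\prod_{i\ne j}\Gamma(\beta_i+1)}{\Gamma(d+|\beta|)},\qquad \beta_i\ge0. \tag{1}$$
In particular, the mean of $\lambda_i$ on $F_j$, $i\neq j$, with respect to the weight $\lambda^\beta$ is $(\beta_i+1)/(d+|\beta|)$.

A *density* is a continuous function $\Omega>0$ on $S_d$. Its normalization plays no role. Its *contrast* is $\kappa(\Omega)=\max\Omega/\min\Omega$. Following [8], we set
$$\omega_j=\frac{\Omega|_{F_j}}{\int_{F_j}\Omega},\qquad \mathcal I_j(f)=\int_{F_j}f\omega_j,\qquad [A]_{ji}=\mathcal I_j(\lambda_i).$$
We call $\Omega$ *admissible* if $A$ is invertible, and we define its stability constant by
$$\tau(\Omega)=\min_{p\in\mathbb P_1\setminus\mathbb P_0}\frac{\max_j\mathcal I_j(p)-\min_j\mathcal I_j(p)}{\max_ip_i-\min_ip_i}\in[0,1].$$
Since $\mathcal I_j(1)=1$, admissibility is equivalent to $\tau(\Omega)>0$. All these notions are affine invariant.

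The enriched quadratic scheme of [8] adds the functionals
$$\mathcal L_j(f)=\int_{F_j}fq_j\,\omega_j\quad(0\le j\le d),\qquad \mathcal V_k(f)=\int_{S_d}f\rho_k\,\Omega\quad\Big(1\le k\le\tfrac{(d+1)(d-2)}2\Big).$$
Here $q_j$ and $\rho_k$ are quadratics orthogonal to $\mathbb P_1$ for the respective weights. The equivalence in the next statement is due to [8]. We include a proof because it also yields a bound in terms of $\tau$.

**Proposition 1.** *A unisolvent choice of $\{\mathcal I_j,\mathcal L_j,\mathcal V_k\}$ on $\mathbb P_2$ exists if and only if $\Omega$ is admissible. In that case the choice can be made so that the histopolation projector $\Pi_2$ satisfies*
$$\|\Pi_2f\|_\infty\le C_d\,\frac{\sqrt{\kappa(\Omega)}}{\tau(\Omega)}\,\|f\|_\infty,\qquad f\in C(S_d),$$
*where $C_d$ depends only on $d$.*

*Proof.* The functionals $\mathcal L_j$ and $\mathcal V_k$ vanish on $\mathbb P_1$, so admissibility is necessary.

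Conversely, let $\Omega$ be admissible and normalized, and let $\Pi_1f\in\mathbb P_1$ have the same face averages as $f$. The oscillation of $\Pi_1f$ is at most $2\|f\|_\infty/\tau$, and $\Pi_1f$ takes the value $\mathcal I_0(f)$. Hence $\|\Pi_1f\|_\infty\le3\|f\|_\infty/\tau$.

Write $p\in\mathbb P_2$ as $\sum_ia_i\lambda_i+\sum_{\{i,l\}}a_{il}\lambda_i\lambda_l$, where the second sum runs over pairs of distinct indices. Let $q_j$ be the Riesz representer in $\mathbb P_2(F_j)$ of the coefficient $a_{j+1,j+2}$, with indices modulo $d+1$. Let the $\rho_k$ represent the remaining coefficients $a_{il}$ in $\mathbb P_2(S_d)$.

These representers are orthogonal to $\mathbb P_1$. Their weighted $L^2$ norms are at most $C_d\sqrt\kappa$, because $\omega_j\ge1/(\kappa|F_j|)$ and $\Omega\ge1/(\kappa|S_d|)$. Let $Qf$ be the combination of the products $\lambda_i\lambda_l$ whose coefficients are the corresponding moments of $f$. Then $\Pi_2f=Qf+\Pi_1(f-Qf)$ matches all the data, reproduces $\mathbb P_2$, and satisfies the bound. ∎

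The following lower bound is in the spirit of Dobrushin's ergodicity coefficient [6], which bounds the same ratio of oscillations from above.

**Lemma 1.** *For every density,*
$$\tau(\Omega)\ge\min\big\{\mathcal I_j(\lambda_J)-\mathcal I_i(\lambda_J):\ J\subset\{0,\dots,d\},\ i\in J,\ j\notin J\big\}.$$

*Proof.* Denote the minimum by $\delta$. Given $p\in\mathbb P_1$, relabel the vertices so that $p_0\ge\dots\ge p_d$. Then
$$p=p_d+\sum_{k=1}^d(p_{k-1}-p_k)\,\lambda_{\{0,\dots,k-1\}}.$$
Each set in this sum contains $0$ and omits $d$. Hence $\mathcal I_d(p)-\mathcal I_0(p)\ge\delta\,(p_0-p_d)$. ∎

Let $J$ be a nonempty proper subset of $\{0,\dots,d\}$. We call $\Omega$ *$J$-symmetric* if it is invariant under all permutations of the barycentric coordinates that preserve $J$. In that case
$$g_J(\Omega)=\mathcal I_j(\lambda_J)-\mathcal I_i(\lambda_J)$$
does not depend on the choice of $i\in J$ and $j\notin J$.

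**Lemma 2.** *If $\Omega$ is $J$-symmetric, then $\tau(\Omega)\le|g_J(\Omega)|$. If moreover $g_J(\Omega)<0$, then each of the families $\Omega^\theta$ and $1-\theta+\theta\Omega$, $0<\theta<1$, contains a nonadmissible density.*

*Proof.* For the first claim, take $p=\lambda_J$ in the definition of $\tau$. Along either family, $g_J$ is continuous in $\theta\in[0,1]$. It equals $1/d$ at $\theta=0$ and is negative at $\theta=1$, so it has a zero. ∎

## 3 Optimal bound on the contrast

### 3.1 The optimal stability constant

Under the uniform distribution on a face, a sum of $r$ of its $d$ barycentric coordinates has the law $\mathrm{Beta}(r,d-r)$, for $1\le r\le d-1$. Let $B_r$ be a random variable with this law. For $K\ge1$, let $e_K(r)$ be the unique solution $t$ of
$$t-\frac rd=(K-1)\,\mathbb E(B_r-t)_+. \tag{2}$$
The left side increases with $t$ and the right side does not. Thus $t\le e_K(r)$ exactly when the left side is at most the right side. Moreover, $e_K(r)$ increases continuously and strictly from $r/d$ towards $1$ as $K$ runs over $[1,\infty)$.

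The number $e_K(r)$ is an expectile of $B_r$ [14]. The first step of the next proof is the known dual representation of expectiles [2]. We set $e_K(0)=0$ and
$$\delta_K(k)=1-e_K(k-1)-e_K(d-k),\qquad k=1,\dots,d.$$

**Theorem 1.** *For $K>1$,*
$$\inf_{\kappa(\Omega)\le K}\tau(\Omega)=\max\Big\{0,\ \min_{1\le k\le d}\delta_K(k)\Big\}.$$
*All densities with $\kappa(\Omega)\le K$ are admissible if and only if $\min_k\delta_K(k)\ge0$.*

*Proof.* Scale $\Omega$ so that $1\le\Omega\le K$. Let $B$ be a sum of $r$ coordinates of a face, $1\le r\le d-1$, and let $t=e_K(r)$. With the uniform distribution on that face,
$$\mathbb E[(B-t)\Omega]\le\mathbb E(B-t)+(K-1)\,\mathbb E(B-t)_+=0.$$
Equality requires $\Omega=1+(K-1)\mathbf 1_{\{B>t\}}$ almost everywhere, which continuity excludes. Hence the weighted mean of $B$ is strictly less than $e_K(r)$.

Let $|J|=k$, $i\in J$ and $j\notin J$. Since $k-1$ and $d-k$ are not both zero, we obtain
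$$\mathcal I_j(\lambda_J)-\mathcal I_i(\lambda_J)=1-\mathcal I_i(\lambda_J)-\mathcal I_j(\lambda_{J^c})>\delta_K(k).$$
Lemma 1 gives $\tau(\Omega)>\min_k\delta_K(k)$.

For the converse, fix $J$ with $|J|=k$. Put $u=\min_{i\in J}\lambda_i$, $w=\min_{j\notin J}\lambda_j$ and $\chi_N(s)=\min\{1,Ns_+\}$, and define
$$\Omega_N=1+(K-1)\Big[\chi_N(w-u)\,\chi_N\big(\lambda_J-e_K(k-1)\big)+\chi_N(u-w)\,\chi_N\big(\lambda_{J^c}-e_K(d-k)\big)\Big].$$
This density is $J$-symmetric and takes values in $[1,K]$.

On $F_i$, $i\in J$, we have $u=0<w$ almost everywhere. So $\Omega_N$ converges there to the extremal step function, and $\mathcal I_i(\lambda_J)\to e_K(k-1)$. Similarly $\mathcal I_j(\lambda_{J^c})\to e_K(d-k)$ for $j\notin J$. Thus $g_J(\Omega_N)\to\delta_K(k)$. Both claims now follow from Lemma 2, since $\kappa(\Omega_N^\theta)\le K$. ∎

### 3.2 Explicit form of the threshold

We next show that, as $K$ grows, $\delta_K(k)$ first vanishes at the most balanced value of $k$. The argument counts sign changes of densities. This method goes back to Karlin and Novikoff [12]; see [1] for other applications to beta laws.

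**Lemma 3.** *Let $U,V$ be bounded random variables with equal means. Suppose that $\mathbb R$ splits into four consecutive, possibly empty, intervals on which $\operatorname{law}(V)-\operatorname{law}(U)$ is respectively $\ge0$, $\le0$, $\ge0$, $\le0$. Put*
$$\Delta(x)=\mathbb E(x-V)_+-\mathbb E(x-U)_+=\mathbb E(V-x)_+-\mathbb E(U-x)_+.$$
*If $\Delta(x_0)\ge0$ and the two laws differ on $(x_0,\infty)$, then $\Delta\ge0$ on $(-\infty,x_0]$.*

*Proof.* The right derivative of $\Delta$ is the difference of the two distribution functions. It starts from $0$, then rises, falls, rises, and falls back to $0$. So it is negative on at most one interval. Therefore $\Delta$ rises from $0$, falls, and rises back to $0$, all in the weak sense.

Suppose that $\Delta(x_1)<0\le\Delta(x_0)$ for some $x_1<x_0$. Then $x_0$ lies in the last of these three phases, so $\Delta=0$ on $[x_0,\infty)$. The laws then agree on $(x_0,\infty)$, a contradiction. ∎

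Let $X_t$ be a binomial variable with parameters $d$ and $t$. Then
$$d\,\mathbb E(B_r-t)_+=\mathbb E(r-X_t)_+,\qquad d\,\mathbb E(t-B_r)_+=\mathbb E(X_t-r)_+. \tag{3}$$
Indeed, $B_r$ is distributed as the $r$-th smallest of $d-1$ independent uniform variables. Hence both sides of the first identity have derivative $-d\,\mathbb P(B_r>t)$, and both vanish at $t=1$. Subtracting $r-dt$ gives the second identity.

**Lemma 4.** *Let $2\le k\le(d-1)/2$, $0<t\le k/d$ and $t'=t+1/d$. Then*
$$\mathbb E(t'-B_{k+1})_+\ge\mathbb E(t-B_k)_+,\qquad \mathbb E(B_k-t')_+\ge\mathbb E(B_{k-1}-t)_+.$$

*Proof.* First take $U=B_k$ and $V=B_{k+1}-1/d$, both of mean $k/d$. Only $V$ has mass below $0$, and only $U$ has mass above $1-1/d$. On $(0,1-1/d)$, the logarithm of the density of $V$ divided by that of $U$ runs from $+\infty$ to $-\infty$. Its derivative is
$$\frac k{x+1/d}-\frac{k-1}x+\frac{d-k-2}{x-1+1/d}-\frac{d-k-1}{x-1}.$$
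The residues sum to zero, so the numerator has degree at most two. The densities therefore cross at most three times, and Lemma 3 applies.

Let $D_r=\mathbb E(r/d-B_r)_+$, and let $\mathrm B$ denote Euler's beta function. Integrating the derivative of $x^r(1-x)^{d-r}$ over $[0,r/d]$ gives
$$D_r=\frac{(r/d)^r(1-r/d)^{d-r}}{d\,\mathrm B(r,d-r)},\qquad\text{so that}\qquad \frac{D_{k+1}}{D_k}=\frac{(1+1/k)^{k+1}}{\big(1+1/(d-k-1)\big)^{d-k}}.$$
This ratio is at least $1$, because $(1+1/x)^{x+1}$ is decreasing and $k\le d-k-1$. Hence $\Delta(k/d)=D_{k+1}-D_k\ge0$. By Lemma 3, $\Delta(t)\ge0$, which is the first inequality.

Now take $U=X_t+1$ and $V=X_{t'}$, both of mean $dt+1$. Only $V$ has mass at $0$, and only $U$ has mass at $d+1$. For $x=1,\dots,d$,
$$\log\frac{\mathbb P(V=x)}{\mathbb P(U=x)}=c_0+c_1x+\log\frac{d+1-x}x$$
with constants $c_0,c_1$. On $(0,d+1)$ the right side runs from $+\infty$ to $-\infty$ and has at most two critical points, so Lemma 3 applies again. By (3), the first inequality says that $\Delta(k+1)\ge0$. Hence $\Delta(k)\ge0$, which by (3) is the second inequality. ∎

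**Theorem 2.** *Let $n=\lfloor(d+1)/2\rfloor$, and let $K_d>1$ be the unique solution $K$ of*
$$e_K(n-1)+e_K(d-n)=1.$$
*All densities with $\kappa(\Omega)\le K$ are admissible if and only if $K\le K_d$. Moreover,*
$$K_d=\frac{d!!+(d-1)!!}{d!!-(d-1)!!}\quad\text{for odd }d,\qquad K_d=1+\sqrt{\frac{2\pi}d}+O\Big(\frac1d\Big)\quad\text{as }d\to\infty.$$

*Proof.* We have $\delta_K(k)=\delta_K(d+1-k)$, and $\delta_K(1)>0$ for all $K$. For $2\le k\le d-1$, the function $K\mapsto\delta_K(k)$ decreases strictly from $1/d$ towards $-1$. Let $K_{d,k}$ be its zero. By Theorem 1, the threshold is $\min_kK_{d,k}$.

Fix $k$, put $K=K_{d,k}$, and let $t=e_K(k-1)=1-e_K(d-k)$. Since $1-B_{d-k}$ has the law of $B_k$, equation (2) gives
$$t-\frac{k-1}d=(K-1)\,\mathbb E(B_{k-1}-t)_+,\qquad \frac kd-t=(K-1)\,\mathbb E(t-B_k)_+. \tag{4}$$
In particular, $(k-1)/d<t<k/d$.

Suppose that $k\le(d-1)/2$, and replace $(k,t)$ by $(k+1,t')$, where $t'=t+1/d$. The left sides of (4) are unchanged, and by Lemma 4 the right sides do not decrease. Hence $e_K(k)\ge t'$ and $e_K(d-k-1)\ge1-t'$. This gives $\delta_K(k+1)\le0$, that is, $K_{d,k+1}\le K_{d,k}$. The minimum is therefore attained at $k=n$.

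Adding the equations (4) for $k=n$ and using (3), we obtain
$$\frac1{K_d-1}=\mathbb E\Big|X_t-n+\frac12\Big|-\frac12.$$
For odd $d$ we have $n-1=d-n$, and so $t=1/2$. De Moivre's formula $2\,\mathbb E|X_{1/2}-d/2|=d!!/(d-1)!!$ (see [5]) then gives the closed form.

For every $d$ we have $|dt-d/2|\le1$, so the variables can be coupled with $\mathbb E|X_t-X_{1/2}|\le1$. Consequently,
$$\frac1{K_d-1}=\mathbb E|X_{1/2}-d/2|+O(1)=\sqrt{d/(2\pi)}+O(1).\qquad∎$$

**Example 1.** We have $K_3=5$, $K_5=23/7$ and $K_7=51/19$. For $d=4$, the equations (4) read
$$K_4-1=\frac{4t-1}{(1-t)^4}=\frac{1-2t}{t^3(2-t)},$$
which gives $K_4\approx4.097$.

**Remark 1.** Suppose that a continuous positive weight has contrast at most $K<5$ on each element of a tetrahedral mesh of size $h$. Theorems 1 and 2 bound $\tau$ from below on every element. With the moments of Proposition 1, Taylor's formula then gives
$$\|f-\Pi_2f\|_\infty\le C(K)\,h^3\|D^3f\|_\infty,\qquad f\in C^3,$$
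with no assumption on the shape of the elements.

## 4 Concave, polynomial and ridge weights

Each of the three classes in this section contains the affine weights of [8] and allows arbitrarily large contrast.

### 4.1 Concave weight

For $m>0$, let $\mathcal C_m$ be the class of densities $h^m$ with $h$ continuous, positive and concave on $S_d$. The next lemma is a form of the Minkowski–Radon centroid inequality (see [15]).

**Lemma 5.** *If $h\ge0$ is concave on $F_j$ and $i\ne j$, then $\int_{F_j}\lambda_ih^m\ge\frac1{d+m}\int_{F_j}h^m$.*

*Proof.* For $0<t<1$, the map $x\mapsto v_i+t(x-v_i)$ sends $F_j$ onto $F_j\cap\{\lambda_i\ge1-t\}$. By concavity, $h(v_i+t(x-v_i))\ge t\,h(x)$. Hence the integral of $h^m$ over this image is at least $t^{d-1+m}\int_{F_j}h^m$. Integration over $t\in(0,1)$ gives the claim. ∎

**Theorem 3.** *All densities in $\mathcal C_m$ are admissible if and only if $m\le1$. For $0<m\le1$,*
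$$\inf_{\Omega\in\mathcal C_m}\tau(\Omega)=\frac{1-m}{d+m}.$$
*Every concave density satisfies $\tau(\Omega)\ge1/(d\,\kappa(\Omega))$.*

*Proof.* Suppose that all off-diagonal entries of $A$ are at least $a$. For $|J|=k$, $i\in J$ and $j\notin J$,
$$\mathcal I_j(\lambda_J)\ge ka,\qquad \mathcal I_i(\lambda_J)\le1-(d+1-k)a.$$
Lemma 1 then gives $\tau\ge(d+1)a-1$. For $\Omega\in\mathcal C_m$, Lemma 5 allows $a=1/(d+m)$, so $\tau\ge(1-m)/(d+m)$.

If $\Omega$ is concave, apply Lemma 5 with $m=1$ to $\Omega-\min\Omega$. This gives
$$\int_{F_j}\lambda_i\Omega\ge\frac1{d+1}\int_{F_j}\Omega+\frac{|F_j|\min\Omega}{d(d+1)}.$$
We may thus take $a=\frac1{d+1}+\frac1{d(d+1)\kappa}$, and $\tau\ge1/(d\kappa)>0$.

For sharpness, let $J=\{0,1\}$ and $s=\lambda_0+\lambda_1$, and put
$$h_N=\frac1N+\min\Big\{s+N\min_{i\le1}\lambda_i,\ \ 1-s+N\min_{j\ge2}\lambda_j\Big\}.$$
This function is positive, concave and $J$-symmetric, and it is at most $2$ on every face. As $N\to\infty$, it tends almost everywhere to $\lambda_1$ on $F_0$ and to $1-s$ on $F_2$.

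Under the limiting weights $\lambda_1^m$ and $(1-s)^m$, the variable $s$ has the laws $\mathrm{Beta}(1+m,d-1)$ and $\mathrm{Beta}(2,d-2+m)$, respectively. Therefore
$$g_J(h_N^m)\longrightarrow\frac2{d+m}-\frac{1+m}{d+m}=\frac{1-m}{d+m}.$$
For $m\le1$, Lemma 2 gives the infimum. For $m>1$, it gives a nonadmissible density $(h_N^\theta)^m$ with $0<\theta<1$. This density belongs to $\mathcal C_m$, because $h_N^\theta$ is concave. ∎

### 4.2 Polynomial weight

Let $\mathcal B_m$ be the class of densities with positive Bernstein coefficients in degree $m$:
$$\Omega=\sum_{|\alpha|=m}c_\alpha\frac{\lambda^\alpha}{\alpha!},\qquad c_\alpha>0.$$
Multiplication by $\sum_i\lambda_i=1$ shows that $\mathcal B_m\subset\mathcal B_{m+1}$. It also shows that $\mathcal B_m$ contains the polynomial densities of degree $m$ considered in [8, Section 2.2].

**Theorem 4.** *All densities in $\mathcal B_m$ are admissible if and only if $m\le3$.*

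*Proof.* ($\Leftarrow$) Let $\Omega\in\mathcal B_3$. For $p\in\mathbb P_1$, put $\sigma_\alpha=\sum_i\alpha_ip_i$. By (1),
$$(d+3)\,\mathcal I_j(p)=\sum_{i=0}^dp_i+\frac{\sum_{\alpha_j=0}c_\alpha(\sigma_\alpha-p_j)}{\sum_{\alpha_j=0}c_\alpha}.$$
Suppose that $\Omega$ is not admissible. Then, for some nonconstant $p$, the last fraction is independent of $j$. Adding a constant $c$ to $p$ increases this fraction by $2c$, so we may assume that it vanishes. Thus
$$\sum_\alpha c_\alpha E_j(\alpha)=0\quad(0\le j\le d),\qquad\text{where } E_j(\alpha)=(\sigma_\alpha-p_j)\,\mathbf 1_{\{\alpha_j=0\}}. \tag{5}$$

Order the vertices so that $p_0\ge\dots\ge p_d$, and write
$$a=p_0,\qquad a'=p_1,\qquad b'=-p_{d-1},\qquad b=-p_d.$$
Equation (5) for $j=0$ forces $3a'\ge a$, and for $j=d$ it forces $3b'\ge b$. Hence
$$0\le a/3\le a'\le a,\qquad 0\le b/3\le b'\le b,\qquad a+b>0.$$
We shall find a linear combination $\Lambda$ of the $E_j$ that is nonpositive for all $\alpha$ and negative for some $\alpha$. This contradicts (5). Let $P\subset\{0,1\}$ and $Q\subset\{d-1,d\}$ consist of those indices $i$ for which $\alpha_i>0$.

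*Case 1: $a-a'\le b+b'$ and $b-b'\le a+a'$.* Take $\Lambda=E_0+E_1-E_{d-1}-E_d$. Then
$$\Lambda(\alpha)=(|Q|-|P|)\,\sigma_\alpha-\sum_{j\in\{0,1,d-1,d\}\setminus(P\cup Q)}|p_j|.$$
This is nonpositive if $|P|=|Q|$, and it equals $-a-b<0$ for $\lambda^\alpha=\lambda_1^2\lambda_{d-1}$. By the symmetry $p\mapsto-p$, it remains to consider $|P|<|Q|$:
$$\Lambda(\alpha)\le\begin{cases}a'-a-b-b', & |P|=0,\ |Q|=1,\\ a'-a-2(b+b'), & |P|=0,\ |Q|=2,\\ a-a'-b-b', & |P|=1,\ |Q|=2.\end{cases}$$
All three bounds are nonpositive.

*Case 2: one of the two inequalities fails.* By symmetry we may assume that $a>a'+b+b'$. Then $a>a/3+4b/3$, so $a>2b$. Take $\Lambda=E_0-E_{d-1}-E_d$. If $\alpha_0>0$, then $E_0(\alpha)=0$ and $\sigma_\alpha\ge a-2b>0$, so $\Lambda(\alpha)\le0$. If $\alpha_0=0$, then
$$\Lambda(\alpha)\le\begin{cases}a'-a-b-b', & |Q|=2,\\ -a, & |Q|=1,\\ 3b'-a-b-b', & |Q|=0.\end{cases}$$
The first bound is nonpositive and the second is negative. The third is at most $b-a<0$. This completes the contradiction.

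($\Rightarrow$) It suffices to find a nonadmissible density in $\mathcal B_4$. Let $J=\{0,1\}$ and $s=\lambda_0+\lambda_1$, and put
$$\Omega_N=N^{-1}+s^4+N\lambda_0\lambda_1(1-s)^2\in\mathcal B_4.$$
As $N\to\infty$, the face densities become proportional to $\lambda_1^4$ on $F_0$ and to $\lambda_0\lambda_1(1-s)^2$ on $F_2$. By (1),
$$g_J(\Omega_N)\longrightarrow\frac4{d+4}-\frac5{d+4}<0.$$
Lemma 2 gives a nonadmissible density $1-\theta+\theta\Omega_N\in\mathcal B_4$. ∎

**Example 2.** On a tetrahedron, let $s=\lambda_0+\lambda_1$ and
$$\Omega=1+105\,s^4+12600\,\lambda_0\lambda_1(1-s)^2.$$
All four weighted face averages of $p=3s-2$ vanish. On $F_0$ and $F_1$ the average is proportional to
$$\int_0^1(3s-2)(1+105s^4)(1-s)\,ds=-\tfrac12+\tfrac12=0.$$
On $F_2$ and $F_3$, the mean of $\lambda_0\lambda_1$ for fixed $s$ is $s^2/6$. So the average is proportional to
$$\int_0^1(3s-2)\big(1+105s^4+2100s^2(1-s)^2\big)\,s\,ds=0+10-10=0.$$
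By Proposition 1, no choice of quadratic moments gives a unisolvent scheme for this density.

### 4.3 Ridge weight

The next result needs no concavity or size condition on the density. Its proof uses a monotonicity property that is an instance of the total positivity of B-splines [11]. We derive that property from Brunn's theorem: the $(d-1)$-th root of the volume of parallel hyperplane sections of a convex body in $\mathbb R^d$ is concave on its support [15].

**Theorem 5.** *Every density of the form $\Omega=\phi(\ell)$, with $\ell\in\mathbb P_1$ and $\phi$ continuous and positive, is admissible.*

*Proof.* Suppose that $0\ne p\in\mathbb P_1$ has vanishing face averages. Then $p$ is not constant on any face. Otherwise it would be a nonzero multiple of some $\lambda_j$, whose averages on the other faces do not vanish. Label the vertices so that $p_0=\max p>0>p_d=\min p$.

Let $n_j$ be the outer unit normal of $F_j$. For every vector $v\perp\nabla\ell$, the divergence theorem gives
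$$(\partial_vp)\int_{S_d}\Omega=\sum_j\langle v,n_j\rangle\int_{F_j}p\,\Omega=0.$$
For continuous $\phi$, the first equality follows by uniform approximation. Hence $\nabla p$ is a nonzero multiple of $\nabla\ell$, and $\Omega=\psi(p)$ with $\psi>0$.

Let $\nu$ and $\nu_j$ be the probability densities of $p$ under the uniform distributions on $S_d$ and $F_j$. Applying the divergence theorem to $(x-v_j)f(p(x))$ for smooth $f$ gives
$$d\,\nu_j(t)=(d-1)\,\nu(t)+(p_j-t)\,\nu'(t).$$
By Brunn's theorem, $r=\nu^{1/(d-1)}$ is concave on $[p_d,p_0]$. It vanishes at both endpoints, since $p$ is not constant on a face. With $r'$ denoting the right derivative, we obtain
$$\nu_j=\frac{d-1}d\,r^{d-2}\,T_j,\qquad T_j(t)=r(t)+(p_j-t)\,r'(t)\ge0.$$

Concavity shows that $T_0$ is nonincreasing and $T_d$ is nondecreasing on $(p_d,p_0)$. Therefore
$$G(t)=T_0(0)\,T_d(t)-T_d(0)\,T_0(t)$$
is a sum of two nondecreasing functions, and $G(0)=0$. The averages over $F_0$ and $F_d$ vanish, so
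$$\int_{p_d}^{p_0}t\,G(t)\,\psi(t)\,r(t)^{d-2}\,dt=0.$$
The integrand is nonnegative. Hence $G=0$, and both of its summands are constant.

The number $r(0)>0$ is a convex combination of $T_0(0)$ and $T_d(0)$, so one of these is positive. Then $T_d$ or $T_0$ is constant, and $r$ is affine. This is impossible, because $r(0)>0$ and $r$ vanishes at both endpoints. ∎

## 5 Gaussian weights

By Theorem 5, the exponential of an affine function is always admissible. We now show that in high dimension this fails for the exponential of a concave quadratic.

For a smooth function $f$ with invertible Hessian, we call $y=-(\nabla^2f)^{-1}\nabla f$ its *Newton vector* at the given point. It is the constant direction for which $\partial_y\nabla f=-\nabla f$ at that point. The first lemma relates this equation to admissibility.

**Lemma 6.** *Let $\gamma$ be a nondegenerate Gaussian density on $\mathbb R^d$, let $S$ be a $d$-simplex, and put $Z(t,T)=\int_{t+TS}\gamma$ for $t\in\mathbb R^d$ and $T>0$. Suppose that, at some point $(t,T)$ and for some $v\in\mathbb R^d$,*
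$$\partial_{(v,0)}\nabla\log Z=-\nabla\log Z. \tag{6}$$
*Then $\gamma$ is not admissible on $t+TS$.*

*Proof.* Write $t+TS=\{x:\langle n_j,x\rangle\le s_j,\ 0\le j\le d\}$ with unit normals $n_j$. The map $(t,T)\mapsto(s_0,\dots,s_d)$ is linear and invertible. Moreover, $\partial Z/\partial s_j=m_j$, where $m_j=\int_{F_j}\gamma>0$.

Hence (6) says that $\partial_v(m_j/Z)=-m_j/Z$ for all $j$. In particular $v\ne0$, and $\partial_vm_j=c\,m_j$ with $c=\partial_v\log Z-1$. On the other hand, translating the face gives $\partial_vm_j=\int_{F_j}(\partial_v\log\gamma)\,\gamma$. So the nonconstant affine function $\partial_v\log\gamma-c$ has vanishing face averages. ∎

The second lemma provides a five-dimensional building block. Subscripts on functions denote partial derivatives.

**Lemma 7.** *There are a nondegenerate centered Gaussian vector $\xi\in\mathbb R^5$ and a point $h^\star\in\mathbb R^3$ with the following properties.*

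*(i) The law of $\xi$ is invariant under each of the exchanges $\xi_1\leftrightarrow\xi_2$ and $\xi_3\leftrightarrow\xi_4$.*

*(ii) The function*
$$f(a,b,c)=\log\mathbb P(\xi_1,\xi_2\le a;\ \xi_3,\xi_4\le b;\ \xi_5\le c)$$
*has an invertible Hessian at $h^\star$. If $y^\star$ is its Newton vector there, then $f_{cc}(h^\star)<0$ and $\partial_{y^\star}f_{cc}(h^\star)<0$.*

*Proof.* We first verify (ii) for a limiting function. Let $\psi(u)=\int_0^ue^{-s^2/2}ds$ and
$$Y(a,b,c)=\int_{-c}^\infty(z+a)\,\psi(z+b)\,e^{-z^2/2}\,dz.$$
At the origin,
$$Y=Y_{ab}=\tfrac{\sqrt\pi}2,\qquad Y_a=\tfrac\pi4,\qquad Y_b=\tfrac12,\qquad Y_{aa}=0,\qquad Y_{bb}=-\tfrac{\sqrt\pi}4.$$
Thus $\bar f=\log Y$ is smooth near the origin. There we have
$$\bar f_c=(a-c)(b-c)\,q(a,b,c)$$
with $q$ smooth and positive.

Consider the Newton equations of $\bar f$ at $(2\varepsilon,\varepsilon,0)$, and divide the third by $\varepsilon q(0)$. As $\varepsilon\to0^+$, their coefficients converge to those of the system
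$$\frac\pi4y_1-\frac12y_2=\frac{\sqrt\pi}2,\qquad -\frac12y_1+\Big(\frac12+\frac1\pi\Big)y_2=\frac1{\sqrt\pi},\qquad y_1+2y_2-3y_3=0.$$
This system is nonsingular, and its solution satisfies
$$y_1=\frac2{\sqrt\pi}\Big(1+\frac4\pi\Big)>\frac4{\sqrt\pi}=y_2.$$
Since $\nabla\bar f_{cc}(0)=q(0)(-1,-1,2)$, the derivative of $\bar f_{cc}$ along the Newton vector tends to
$$-q(0)(y_1+y_2-2y_3)=-\tfrac13q(0)(y_1-y_2)<0.$$
Also $\bar f_{cc}(2\varepsilon,\varepsilon,0)=-3q(0)\varepsilon+O(\varepsilon^2)$. Hence $\bar f$ satisfies the conditions in (ii) at $h^\star=(2\varepsilon,\varepsilon,0)$ for a small $\varepsilon>0$, which we now fix.

Let $G_1,\dots,G_5$ be independent standard normal variables. For $\delta>0$ put
$$\xi_{1,2}=\pm\delta^{-1}G_1+\delta G_2-G_5,\qquad \xi_{3,4}=\pm G_3+\delta G_4-G_5,\qquad \xi_5=-G_5.$$
This vector is nondegenerate and satisfies (i). Conditioning on $G_5$ shows that $e^f$ is a constant multiple of
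$$Y^\delta(a,b,c)=\int_{-c}^\infty\chi^\delta(z+a)\,\psi^\delta(z+b)\,e^{-z^2/2}\,dz,$$
where
$$\chi^\delta(u)=\delta^{-1}\,\mathbb E\,\psi\big(\delta(u-\delta G_2)_+\big),\qquad \psi^\delta(u)=\mathbb E\,\psi\big((u-\delta G_4)_+\big).$$

On $[\varepsilon/2,\infty)$, these Gaussian mollifications converge to $u$ and $\psi(u)$ as $\delta\to0$. The convergence is locally uniform for derivatives up to order three, and all these derivatives are bounded by $C(1+u)$ uniformly in $\delta\le1$. Hence $Y^\delta\to Y$ in $C^3$ near $h^\star$. The conditions in (ii) are open in $C^3$ and are unaffected by adding a constant to $f$. They therefore hold for small $\delta$. ∎

We now couple many copies of this block to one further Gaussian variable.

**Theorem 6.** *There is $d_0$ such that, for every $d\ge d_0$, some nondegenerate Gaussian density is not admissible on $S_d$. Equivalently, there is a $d$-simplex whose face centroids with respect to the standard Gaussian density lie in a hyperplane.*

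*Proof.* By affine invariance, it suffices to construct one simplex and one Gaussian density that is not admissible on it.

*Step 1: the density and the simplex.* Write $d=10N+r+1$ with $0\le r\le9$. Let $\xi^{(1)},\dots,\xi^{(2N)}$ be copies of the vector in Lemma 7. Let $\zeta\in\mathbb R^r$ and $w\in\mathbb R$ be standard normal, and take all these variables independent. Put
$$x^{(k)}=\xi^{(k)}+(-1)^kN^{-1/2}\,w\,(0,0,0,0,1).$$
Let $\gamma$ be the density of $(x^{(1)},\dots,x^{(2N)},\zeta,w)\in\mathbb R^d$. For $\eta\ge0$ define
$$S^\eta=\Big\{(x,w)\in\mathbb R^{d-1}\times\mathbb R:\ x_i\le0\text{ for all }i,\ \ |w|+\eta\sum_i|x_i|\le1\Big\}.$$
This is a nondegenerate simplex when $\eta>0$.

For $h=(a,b,c)$ and $u\in\mathbb R^r$, let $t(h,u)\in\mathbb R^d$ have the entries $(a,a,b,b,c)$ in each of the $2N$ blocks, followed by $u$ and $0$. Put
$$\Psi^\eta(h,u,T)=\log\int_{t(h,u)+TS^\eta}\gamma=\log\int_{S^\eta}T^d\,\gamma\big(t(h,u)+Tz\big)\,dz.$$
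The sets $S^\eta$ increase to $S^0$, up to a null set, as $\eta\downarrow0$. For fixed $N$, differentiation under the last integral and dominated convergence show that $\Psi^\eta\to\Psi^0$ in $C^2$ on compact subsets of $\{T>0\}$.

*Step 2: the limit of many blocks.* Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Conditioning on $w$ gives
$$\Psi^0=2Nf(h)+\sum_{i=1}^r\log\Phi(u_i)+R^N(h,T),$$
where
$$R^N=\log\int_{-T}^T\varphi(w)\exp\Big(N\Big[f\big(a,b,c+\tfrac w{\sqrt N}\big)+f\big(a,b,c-\tfrac w{\sqrt N}\big)-2f(h)\Big]\Big)\,dw.$$
The function $f$ is smooth on $\mathbb R^3$. By Taylor's formula, $R^N$ converges locally in $C^2$ to
$$R(h,T)=\log\int_{-T}^T\frac{e^{-\mu(h)w^2/2}}{\sqrt{2\pi}}\,dw,\qquad \mu=1-2f_{cc}.$$
By Lemma 7, at $h^\star$ we have $\mu>1$ and $\dot\mu:=\partial_{y^\star}\mu>0$. Direct differentiation gives
$$R_T=\frac{e^{-\mu T^2/2}}{\int_0^Te^{-\mu w^2/2}\,dw},\qquad R_{TT}=-R_T(\mu T+R_T),\qquad \partial_\mu\log R_T=-\frac{T^2-M(T)}2.$$
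Here $M(T)$ is the mean of $w^2$ on $[0,T]$ with respect to the weight $e^{-\mu w^2/2}$, so that $0\le M(T)\le1/\mu$.

*Step 3: a change of sign.* Consider the Newton equations of $\Psi^0$ at $(h^\star,0,T)$, and divide the three equations for $h$ by $2N$. The equations for $u$ decouple and are nonsingular. As $N\to\infty$, the remaining system converges, locally uniformly in $T>0$, to a block triangular system. Its diagonal blocks are $\nabla^2f(h^\star)$ and $R_{TT}$, both invertible. The $h$-component of its solution is $y^\star$, and the $T$-component is
$$\frac{1-\frac12\dot\mu\,\big(T^2-M(T)\big)}{\mu T+R_T}.$$
This is positive at some small $T_0>0$ and negative at some large $T_1$.

Fix any sufficiently large $N$, and then a sufficiently small $\eta>0$. The Hessian of $\Psi^\eta$ at $(h^\star,0,T)$ is then invertible for all $T\in[T_0,T_1]$. The $T$-component of the Newton vector has opposite signs at the two endpoints. Hence, at some $T^\star\in(T_0,T_1)$, the Newton vector has the form $(y,y',0)$ with $y\in\mathbb R^3$ and $y'\in\mathbb R^r$.

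*Step 4: symmetry.* Let $\mathcal G$ be the group of orthogonal maps generated by:

- the two exchanges of Lemma 7 within any block;
- the permutations of blocks of equal parity;
- the exchange of the even blocks with the odd blocks, combined with $w\mapsto-w$.

This group preserves $\gamma$ and $S^\eta$. Its fixed subspace is $L=\{t(h,u):h\in\mathbb R^3,\ u\in\mathbb R^r\}$.

Define $Z$ as in Lemma 6 with $S=S^\eta$, and let $v=t(y,y')\in L$. At the point $(t(h^\star,0),T^\star)$, the vector
$$\partial_{(v,0)}\nabla\log Z+\nabla\log Z$$
is $\mathcal G$-invariant, so it belongs to $L\times\mathbb R$. The Newton equations of $\Psi^\eta$ say that it is also orthogonal to $L\times\mathbb R$. It therefore vanishes, and Lemma 6 completes the proof. ∎

**Remark 2.** The proof uses successive limits and gives no numerical value for $d_0$. For general log-concave densities, failure already occurs in every dimension $d\ge3$, because the nonadmissible densities of Theorem 3 are log-concave.

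## Conclusions and Future Work

The invertibility of the affine moment matrix is the one requirement of weighted quadratic histopolation that cannot be arranged by a choice of test polynomials. For continuous positive densities and $d\ge3$, we have found exactly when it is guaranteed by a bound on the contrast, on the concavity exponent, or on the degree of a positive Bernstein representation. The thresholds are $K_d$, $1$ and $3$, respectively. Ridge weights are always admissible, while Gaussian weights can fail in high dimension.

Three questions remain open.

(i) What is the least dimension in which a Gaussian density can be nonadmissible? In particular, is every Gaussian density admissible on a tetrahedron?

(ii) Is every quadratic polynomial that is positive on $S_d$ admissible, with no sign condition on its coefficients?

(iii) What are the corresponding thresholds for schemes that use weighted face moments of higher degree?
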